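\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RD}{\mathbb{R}^d}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Path KL Bound for Conditional\\ Diffusion Models of Jump-Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhao, Liu and Guibert that bounds the KL divergence between a discretely observed jump-diffusion and the paths generated by a learned conditional diffusion model. On the sampling side, we apply the Gaussian log-Sobolev inequality to each backward step and obtain a telescoping sum of Fisher informations. This replaces the continuous-time analysis that the original proof imports. On the statistical side, the concentration argument reduces to one exponential moment. The assumptions are unchanged, and the constant no longer depends on the noising horizon.
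\end{abstract}

\section{Introduction}

\textbf{Motivation.} Prices, insurance reserves and many other quantities move both gradually and by sudden shocks, and are commonly modeled as jump-diffusions. When the coefficients are unknown, one can still simulate the process by learning the law of an increment given the current state. \citet{zhao2026} proved a non-asymptotic guarantee for this procedure when the learner is a conditional diffusion model. We show that their guarantee has an elementary proof in discrete time.

\textbf{Model.} The process $(X_t)_{t\in[0,T]}$ takes values in $\RD$, has a known initial law $\mu_0$, and solves
\begin{equation}\label{eq:sde}
\d X_t=b(X_{t-})\,\d t+\sigma(X_{t-})\,\d W_t+\int_E\gamma(X_{t-},z)\,\Pi(\d t,\d z).
\end{equation}
Here $W$ is a Brownian motion in $\RD$, and $\Pi$ is a Poisson random measure with intensity $\d t\,\nu(\d z)$ and marks in a Borel set $E\subseteq\RD$. The coefficients are measurable, and $X_0$, $W$, $\Pi$ are independent.

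\textbf{Objective.} Put $\Delta=T/M$ and $t_m=m\Delta$. The object to be learned is $P_\Delta(x,\cdot)$, the law of $X_{t+\Delta}-X_t$ given $X_t=x$. An estimate is judged by how well its iterates reproduce the law of $(X_{t_0},\dots,X_{t_M})$.

\textbf{Training data.} We record a path as its list of states and increments,
\[
\mathcal Z=(X_{t_m},X_{t_{m+1}}-X_{t_m})_{0\le m<M}.
\]
The data $\mathcal D_N$ consist of $N$ independent copies $\mathcal Z^{(1)},\dots,\mathcal Z^{(N)}$ of $\mathcal Z$.

\textbf{Related work and positioning.} The result we reprove is Theorem~3.9 of \citet{zhao2026}, together with the score bound on which it rests, their Theorem~3.7. They take the error estimate for the sampler from \citet[Proposition~2]{gao2025}, whose proof compares the reverse-time SDE with its discretization in continuous time.

The closest work to our sampling argument is \citet{conforti2025}. We borrow from it the idea of taking scores relative to the standard Gaussian and telescoping the relative Fisher information. That paper treats an exponential integrator, using time reversal, Girsanov's theorem and It\^o calculus for the score. \citet{koike2026} derives related bounds from the F\"ollmer process. \citet{reeves2025} and \citet{wainwright2026} give elementary analyses based on the mean squared denoising error, but for a different update rule and a smoothed target.

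Two further ingredients are classical: the stepwise KL decomposition \citep{sohl2015,ho2020}, and the expression of the score of a sum as a conditional expectation \citep{stam1959,blachman1965}. What we add is the application of the log-Sobolev inequality to each backward kernel. We are not aware of an earlier proof of a sampling bound along these lines.

Our statistical argument keeps the plan of \citet{zhao2026} and shortens its execution with standard tools. These are an exponential moment bound in the manner of \citet{barron1991} and a discretization of the network parameters as in \citet{schmidt2020}.

\textbf{Contribution of this paper.} On the sampling side, we prove the KL bound for the Euler scheme in about a page. The proof needs no reverse-time SDE, no change of measure on path space, no time derivative of an entropy, and no Lipschitz estimate for the noised scores. It holds for every step size.

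On the statistical side, one conditional expectation accounts for both clipping and localization. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$, combined with Jensen's inequality, replaces Bernstein's inequality and the integration of its tail.

We invoke no result about diffusion models or empirical processes. The textbook facts that we use are stated at the start of Appendix~\ref{sec:proofs}.

\textbf{Organization of this paper.} Section~\ref{sec:model} defines the generative model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} comments on their scope. All proofs are in the Supplementary Material.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $t_+=\max(t,0)$. Let $\mu_m$ be the law of $X_{t_m}$ and $\bar\mu_M=M^{-1}\sum_{m<M}\mu_m$. Throughout, $(X,Y)$ is a uniformly chosen entry of a path $\mathcal Z$ independent of the data. Thus $(X,Y)$ has law $\bar\mu_M(\d x)P_\Delta(x,\d y)$. We set $M_{X,2}=\EE\|X\|^2$ and $M_2=\EE\|Y\|^2$.

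\section{The Conditional Diffusion Model for Increments}\label{sec:model}

The construction in this section is that of \citet{zhao2026}.

\textbf{Forward noising process.} Fix $a_0,b_0,\mathcal T>0$ and let $\beta(\tau)=a_0\tau+b_0$. For each $x$, start from $U^x_0\sim P_\Delta(x,\cdot)$ and run
\[
\d U^x_\tau=-\tfrac12\beta(\tau)U^x_\tau\,\d\tau+\sqrt{\beta(\tau)}\,\d B_\tau,\qquad 0\le\tau\le\mathcal T,
\]
with an independent Brownian motion $B$. Given $U_0^x$, the law of $U_\tau^x$ is $\mathcal N(\alpha_\tau U_0^x,\rho_\tau^2I_d)$, where
\[
\alpha_\tau^2=\exp\big(-\tfrac{a_0}{2}\tau^2-b_0\tau\big),\qquad \rho_\tau^2=1-\alpha_\tau^2 .
\]
For an integer $K\ge1$, put $h=\mathcal T/K$, $\tau_k=kh$, $\delta_k=h\beta(\tau_k)$ and $\rho_{\min}=\rho_{\tau_1}$.

\textbf{Conditional score.} Write $q_\tau(\cdot\mid x)$ for the density of $U^x_\tau$, and $s^\star(\tau,u,x)=\nabla_u\log q_\tau(u\mid x)$. Independently of each other and of everything else, draw $\bar\tau$ uniformly from $\{\tau_1,\dots,\tau_K\}$ and $\xi\sim\mathcal N(0,I_d)$. Set
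\[
\rho=\rho_{\bar\tau},\qquad U=\alpha_{\bar\tau}Y+\rho\xi,\qquad V=(\bar\tau,U,X).
\]
Differentiating the Gaussian kernel under the integral sign gives Tweedie's formula,
\begin{equation}\label{eq:tweedie}
s^\star(V)=\EE[-\xi/\rho\mid V].
\end{equation}
The score error of a function $s$ is $\mathcal E(s)=\EE\|s(V)-s^\star(V)\|^2$.

\textbf{Estimation function class.} Fix widths $p_0=2d,\,p_1,\dots,p_L,\,p_{L+1}=d$, with maximum $p_{\max}$. A network computes $s(\tau_k,u,x)$ by passing $(u,x)$ through the layers
\[
w\mapsto\mathrm{ReLU}\big(\Gamma_{\ell,k}(W_\ell w+v_\ell)\big),\qquad \ell=0,\dots,L,
\]
with the ReLU omitted when $\ell=L$. Here $W_\ell\in\mathbb R^{p_{\ell+1}\times p_\ell}$, $v_\ell\in\mathbb R^{p_{\ell+1}}$, and $\Gamma_{\ell,k}$ is diagonal. Given $S\in\mathbb N$, $G\ge0$ and $F\ge1$, the class $\mathcal F$ consists of the networks such that:
\begin{itemize}
\item the entries of all the $W_\ell$ and $v_\ell$ lie in $[-1,1]$, and at most $S$ of them are nonzero;
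\item the entries of all the $\Gamma_{\ell,k}$ lie in $[-G,G]$;
\item $\|s(\tau_k,u,x)\|_\infty\le F$ for all $k,u,x$.
\end{itemize}
Put $S_{\mathrm{tot}}=S+K\sum_{\ell=0}^Lp_{\ell+1}$. The estimator $\hat s$ may be any element of $\mathcal F$ chosen measurably from $\mathcal D_N$. This covers the denoising score-matching estimator of \citet{zhao2026}.

\textbf{Reverse process and path generation.} Given $s$ and $x$, the Euler sampler draws $Z_K\sim\mathcal N(0,I_d)$ and computes
\begin{equation}\label{eq:euler}
Z_{k-1}=Z_k+\delta_k\big(\tfrac12Z_k+s(\tau_k,Z_k,x)\big)+\sqrt{\delta_k}\,\zeta_k,\qquad k=K,\dots,1,
\end{equation}
with independent standard Gaussian vectors $\zeta_k$. Let $Q_s(\cdot\mid x)$ be the law of $Z_0$. A path is generated by drawing $\widehat X_{t_0}\sim\mu_0$ and then adding, for $m=0,\dots,M-1$, an increment drawn from $Q_{\hat s}(\cdot\mid\widehat X_{t_m})$.

\section{Theoretical Analysis}\label{sec:theory}

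Write $P_{0:M}$ for the law of $(X_{t_m})_{m\le M}$, and $\widehat P^N_{0:M}$ for the law of $(\widehat X_{t_m})_{m\le M}$ given the data. The quantity to be bounded is
\[
\mathcal R_N=\EE_{\mathcal D_N}\,\KL\big(P_{0:M}\,\|\,\widehat P^N_{0:M}\big).
\]
After the assumptions, we treat the score error in Sections~\ref{subsec:clip} and~\ref{subsec:score}, and the KL divergence in Section~\ref{subsec:kl}.

\subsection{Assumptions}\label{subsec:assumptions}

Both assumptions are those of \citet{zhao2026}.

\begin{assumption}\label{ass:sde}
The measure $\nu$ is finite, $X_0$ is square integrable, and $b,\sigma$ are Lipschitz. Each map $\gamma(\cdot,z)$ is $L_\gamma(z)$-Lipschitz, where $L_\gamma$ and $\|\gamma(0,\cdot)\|$ belong to $L^2(\nu)$.
\end{assumption}

Then \eqref{eq:sde} has a unique strong solution, which is a time-homogeneous Markov process with finite second moments \citep[Chapter~6]{applebaum2009}. We use nothing else about the equation.

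\begin{assumption}\label{ass:density}
The kernel $P_\Delta$ has a Lebesgue density $p_\Delta(y\mid x)$. For $\bar\mu_M$-almost every $x$, this density is positive and $C^2$ in $y$, and $\nabla_y\log p_\Delta(\cdot\mid x)$ is $L_\Delta(x)$-Lipschitz. The function $L_\Delta$ is measurable and $L_1=\EE L_\Delta(X)<\infty$.
\end{assumption}

The Lipschitz condition enters only through the following well-known bound on the Fisher information.

\begin{lemma}\label{lem:fisher}
Under Assumptions~\ref{ass:sde} and~\ref{ass:density},
\[
\mathcal I:=\EE\|\nabla_y\log p_\Delta(Y\mid X)+Y\|^2\le2dL_1+2M_2 .
\]
\end{lemma}

\subsection{Localization and Clipping}\label{subsec:clip}

The theorem is phrased in terms of a bounded regression problem. For $R>0$, define
\[
\chi=\mathbf 1_{\{\|U\|\le R,\ \|X\|\le R\}},\qquad
\mathsf T=-\Big(1\wedge\frac{F\rho}{\|\xi\|}\Big)\frac{\xi}{\rho},\qquad
s_F^\star(V)=\EE[\mathsf T\mid V].
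\]
Both $\mathsf T$ and $s_F^\star$ have norm at most $F$. The localized clipped error is
\[
\mathcal E_{R,F}(s)=\EE\big[\chi\|s(V)-s_F^\star(V)\|^2\big].
\]
With $\varepsilon_R=(M_{X,2}+M_2+d)/R^2$, the cost of passing to this problem is
\[
\mathcal B_{R,F}=dF^2\varepsilon_R+\frac{d}{\rho_{\min}^2}\Big[\sqrt{\varepsilon_R}+\exp\big(-\tfrac14(F\rho_{\min}-\sqrt d)_+^2\big)\Big].
\]

\begin{lemma}\label{lem:clip}
Every $s\in\mathcal F$ satisfies $\mathcal E(s)\le3\mathcal E_{R,F}(s)+6\mathcal B_{R,F}$.
\end{lemma}

\subsection{Global Score Error}\label{subsec:score}

Define the excess loss, its average along one path, and its average over the data by
\begin{gather*}
\ell_s=\rho^2\chi\big(\|s(V)-\mathsf T\|^2-\|s_F^\star(V)-\mathsf T\|^2\big),\\
\mathcal G_s(z)=\EE[\ell_s\mid\mathcal Z=z],\qquad
e_N(s)=\frac1N\sum_{n=1}^N\mathcal G_s(\mathcal Z^{(n)}).
\end{gather*}
The optimization error is $\Psi=\EE_{\mathcal D_N}[e_N(\hat s)-\inf_{s\in\mathcal F}e_N(s)]$. Finally, put
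\begin{gather*}
H=(1\vee G)(1+p_{\max}),\qquad \Lambda=\log\big(N(1+R)(L+1)H\big),\\
\mathfrak S_{N,R,F}=\frac1{\rho_{\min}^2}\Big[\inf_{s\in\mathcal F}\mathcal E_{R,F}(s)+\Psi+dF^2\,\frac{S_{\mathrm{tot}}(L+1)}{N}\,\Lambda\Big]+\mathcal B_{R,F}.
\end{gather*}
Our $\mathcal G_s$ and $\Psi$ are the $\mathcal G^w_s$ and $\Psi^w_{N,R,F}$ of \citet{zhao2026}. Their $\mathfrak S_{N,R,F}$ is the expression above with $\Lambda$ replaced by $\log(CNd[F^2+F(1+R)(L+1)H])$, which is larger for every $C\ge1$.

\begin{theorem}\label{thm:score}
Under Assumption~\ref{ass:sde}, we have $\EE_{\mathcal D_N}[\mathcal E(\hat s)]\le1200\,\mathfrak S_{N,R,F}$.
\end{theorem}

\subsection{KL Bounds for the Sampler and the Path Law}\label{subsec:kl}

Each step of \eqref{eq:euler} is Gaussian. The log-Sobolev inequality therefore bounds its KL error by the mean squared difference between its score and the score of the exact backward step. Bayes' rule gives the latter explicitly. Apart from the estimation error and a small linear term, the difference is an increment of the relative score, and the mean squares of these increments are bounded by a telescoping sum.

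\begin{proposition}\label{prop:sampler}
Suppose that $p_\Delta(\cdot\mid x)$ is positive and $C^1$ for $\bar\mu_M$-almost every $x$, and that $M_2$ and $\mathcal I$ are finite. Put $\bar\beta=\beta(\mathcal T)$ and $\kappa=2+a_0/b_0^2$. Then, for every measurable $s$,
\[
\EE\,\KL\big(P_\Delta(X,\cdot)\,\|\,Q_s(\cdot\mid X)\big)
\le\tfrac12\big(\alpha_{\mathcal T}^2+3h\bar\beta\big)\mathcal I
+\tfrac32\mathcal T\bar\beta\big[\mathcal E(s)+\kappa^2h\bar\beta(M_2+d)\big].
\]
\end{proposition}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sde} and~\ref{ass:density} hold, and put
\[
\eta=\exp\big(-\tfrac{a_0}2\mathcal T^2-b_0\mathcal T\big)+h(\mathcal T+1)^3.
\]
There is a constant $C$, depending only on $a_0$ and $b_0$, such that for every realization of $\mathcal D_N$,
\begin{equation}\label{eq:one-step}
\EE_{X\sim\bar\mu_M}\KL\big(P_\Delta(X,\cdot)\,\|\,Q_{\hat s}(\cdot\mid X)\big)
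\le C\big\{\eta\,[M_2+d(1+L_1)]+(\mathcal T+1)^2\mathcal E(\hat s)\big\},
\end{equation}
and for every $R>0$,
\begin{equation}\label{eq:path}
\mathcal R_N\le CM\big\{\eta\,[M_2+d(1+L_1)]+(\mathcal T+1)^2\mathfrak S_{N,R,F}\big\}.
\end{equation}
\end{theorem}

Theorem~3.9 of \citet{zhao2026} follows at once. It asserts the same two bounds with $(\mathcal T+1)^5$ in $\eta$, with $(\mathcal T+1)^3$ in front of the score terms, and with $C$ allowed to depend on $\mathcal T$.

\section{Conclusion}\label{sec:conclusion}

The KL guarantee for generated jump-diffusion paths can be proved by looking at the noising process only on its time grid. The same proof applies to any time-homogeneous Markov chain with finite second moments and positive $C^1$ increment densities such that $\mathcal I<\infty$. In that case $\mathcal I$ takes the place of $dL_1$.

\textbf{Limitation.} As in the original theorem, the approximation error and the optimization error $\Psi$ appear in the bound and are not estimated. The bound is also not uniform in the observation step $\Delta$, on which $M$ and $L_1$ depend.

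\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Detailed Proofs}\label{sec:proofs}

We use four standard facts.
\begin{description}
\item[(F1)] \emph{Gaussian log-Sobolev inequality} (\citealp{gross1975}; \citealp[Proposition~5.5.1]{bakry2014}). If $\pi$ is a positive $C^1$ probability density on $\RD$, $z\in\RD$ and $\delta>0$, then
\[
\KL\big(\pi\,\|\,\mathcal N(z,\delta I_d)\big)\le\frac\delta2\int\Big\|\nabla\log\pi(v)+\frac{v-z}{\delta}\Big\|^2\pi(v)\,\d v .
\]
\item[(F2)] \emph{Chain rule} \citep[Chapter~2]{polyanskiy2025}. The KL divergence between two Markov chains of the same finite length is the divergence between their initial laws plus the sum of the divergences between their transition kernels, averaged under the first chain. Passing to a marginal cannot increase it.
\item[(F3)] \emph{Gaussian concentration} \citep[Theorem~5.6]{boucheron2013}. For $\xi\sim\mathcal N(0,I_d)$ and $t\ge0$, we have $\PP(\|\xi\|>t)\le\exp(-\frac12(t-\sqrt d)_+^2)$.
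\item[(F4)] If $\phi\in C^1(\RD)$ and both $\phi$ and $\partial_i\phi$ are integrable, then $\int\partial_i\phi=0$. This follows from Fubini's theorem and the fundamental theorem of calculus.
\end{description}

\subsection{Proof for Section~\ref{subsec:assumptions}}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
For $\bar\mu_M$-almost every $x$, the density $p=p_\Delta(\cdot\mid x)$ has a finite second moment. Its score $g=\nabla\log p$ grows at most linearly and satisfies $|\partial_ig_i|\le L_\Delta(x)$. Hence $pg_i$ and $\partial_i(pg_i)=p(g_i^2+\partial_ig_i)$ are integrable, and (F4) gives $\int pg_i^2\le L_\Delta(x)$. Sum over $i$, average over $x$, and use $\|g+y\|^2\le2\|g\|^2+2\|y\|^2$.
\end{proof}

\subsection{Proof for Section~\ref{subsec:clip}}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Since $\chi$ is a function of $V$, formula \eqref{eq:tweedie} gives
\[
(s-s^\star)(V)=\chi\,(s-s_F^\star)(V)+(1-\chi)\,s(V)+\EE[\chi\mathsf T+\xi/\rho\mid V].
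\]
The first term has mean square $\mathcal E_{R,F}(s)$. As $\EE\|U\|^2\le M_2+d$, Markov's inequality gives $\PP(\chi=0)\le\varepsilon_R$, so the second has mean square at most $dF^2\varepsilon_R$.

The vector $\chi\mathsf T+\xi/\rho$ has norm at most $\|\xi\|/\rho_{\min}$, and it vanishes unless $\chi=0$ or $\|\xi\|>F\rho_{\min}$. By Jensen's inequality, Cauchy--Schwarz and $\EE\|\xi\|^4=d(d+2)\le4d^2$, the third term has mean square at most
\[
2d\rho_{\min}^{-2}\big(\sqrt{\varepsilon_R}+\PP(\|\xi\|>F\rho_{\min})^{1/2}\big).
\]
Conclude with (F3) and $\|u+v+w\|^2\le3(\|u\|^2+\|v\|^2+\|w\|^2)$.
\end{proof}

\subsection{Proof for Section~\ref{subsec:score}}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Let $e(s)=\EE\ell_s$ and $\Phi(s)=\frac12e(s)-e_N(s)$. Because $s_F^\star(V)=\EE[\mathsf T\mid V]$, expanding the squares gives $e(s)=\EE[\rho^2\chi\|s(V)-s_F^\star(V)\|^2]$. In particular,
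\begin{equation}\label{eq:compare}
\rho_{\min}^2\,\mathcal E_{R,F}(s)\le e(s)\le\mathcal E_{R,F}(s).
\end{equation}
The number $A=\sqrt d\,F$ bounds the norms of $\mathsf T$, of $s_F^\star$ and of every $s\in\mathcal F$. Factoring a difference of squares and using $\rho\le1$, we get
\begin{equation}\label{eq:lipschitz}
|\ell_s-\ell_{s'}|\le4A\rho\chi\|s(V)-s'(V)\|,\qquad s,s'\in\mathcal F\cup\{s_F^\star\}.
\end{equation}

\emph{Step 1: one network.} Taking $s'=s_F^\star$ in \eqref{eq:lipschitz} gives $|\ell_s|\le8A^2$ and $\EE\ell_s^2\le16A^2e(s)$. Let $\lambda=1/(32A^2)$. By Jensen's inequality and $e^{-t}\le1-t+t^2$ for $|t|\le1$,
\[
\EE\exp(-\lambda\mathcal G_s(\mathcal Z))\le\EE\exp(-\lambda\ell_s)\le1-\tfrac12\lambda e(s)\le\exp\big(-\tfrac12\lambda e(s)\big).
\]
The $N$ paths are independent, so $\EE\exp(N\lambda\Phi(s))\le1$. For a finite nonempty set $\mathcal F_0\subseteq\mathcal F$, Jensen's inequality then yields
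\begin{equation}\label{eq:max}
\EE\max_{s\in\mathcal F_0}\Phi(s)\le\frac1{N\lambda}\log\sum_{s\in\mathcal F_0}\EE\exp(N\lambda\Phi(s))\le\frac{32A^2}{N}\log|\mathcal F_0|.
\end{equation}

\emph{Step 2: rounding.} Let $\epsilon^{-1}=2N(1+R)(L+1)H^{L+1}$. Label each admissible parameter vector $\theta$ by $(\lfloor\theta_i/\epsilon\rfloor)_i$, and let $\mathcal F_0$ contain one network of $\mathcal F$ for each label that occurs.

A label is determined by $S$ positions covering the nonzero weights and biases, and by $S_{\mathrm{tot}}$ integers. Note that $H\ge3(1\vee G)$. There are at most $(L+1)H^2$ choices for each position and at most $2H/\epsilon$ for each integer, so
\begin{equation}\label{eq:count}
\log|\mathcal F_0|\le S_{\mathrm{tot}}\log\big(4N(1+R)(L+1)^2H^{L+4}\big)\le6S_{\mathrm{tot}}(L+1)\Lambda .
\end{equation}

In the maximum norm, each layer is $H$-Lipschitz and maps $w$ to a vector of norm at most $H(1\vee\|w\|_\infty)$. Changing its parameters by at most $\epsilon$ within their ranges moves that vector by at most $2\epsilon H(1\vee\|w\|_\infty)$. Now take two networks $s,s'$ with the same label and exchange their $L+1$ layers one at a time. On $\{\chi=1\}$ this gives
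\[
\|s(V)-s'(V)\|_\infty\le2\epsilon(L+1)H^{L+1}(1+R)=1/N .
\]
By \eqref{eq:lipschitz} and $\sqrt d\le A$, we have $|\ell_s-\ell_{s'}|\le4A^2/N$, and so $|\Phi(s)-\Phi(s')|\le6A^2/N$. Since $\Lambda\ge1$, it follows from \eqref{eq:max} and \eqref{eq:count} that
\[
\EE_{\mathcal D_N}\Phi(\hat s)\le198\,dF^2S_{\mathrm{tot}}(L+1)\Lambda/N .
\]

\emph{Step 3: conclusion.} For each fixed $s$ we have $\EE_{\mathcal D_N}e_N(s)=e(s)$. The definition of $\Psi$ therefore gives $\EE_{\mathcal D_N}e_N(\hat s)\le\Psi+\inf_{\mathcal F}e$. Using $e=2e_N+2\Phi$ and \eqref{eq:compare}, we obtain
\[
\rho_{\min}^2\,\EE_{\mathcal D_N}\mathcal E_{R,F}(\hat s)\le2\inf_{\mathcal F}\mathcal E_{R,F}+2\Psi+396\,dF^2S_{\mathrm{tot}}(L+1)\Lambda/N .
\]
Lemma~\ref{lem:clip} finishes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{subsec:kl}}

\begin{proof}[Proof of Proposition~\ref{prop:sampler}]
Fix $x$, and write $U_k=U^x_{\tau_k}$, $q_k=q_{\tau_k}(\cdot\mid x)$ and $s_k=s(\tau_k,\cdot,x)$. Define the relative score and the relative Fisher information by
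\[
r_k=\nabla\log q_k(U_k)+U_k,\qquad J_k=\EE\|r_k\|^2 .
\]
For $\bar\mu_M$-almost every $x$, all the $q_k$ are positive and $C^1$, and both $J_0$ and $m_2=\EE\|U_0\|^2$ are finite. Put
\[
\epsilon_k=\int_{\tau_{k-1}}^{\tau_k}\beta(\tau)\,\d\tau=\delta_k-\tfrac12a_0h^2,\qquad c_k=e^{-\epsilon_k/2},\qquad\omega_k=1-c_k^2 .
\]
Then $U_k=c_kU_{k-1}+\sqrt{\omega_k}\,\xi_k$, where $\xi_k$ is standard Gaussian and independent of the past.

\emph{Step 1: the log-Sobolev inequality at each step.} The reversed sequence $U_K,\dots,U_0$ is a Markov chain. By Bayes' rule, its transition densities are
\[
\pi_k(v\mid u)\propto q_{k-1}(v)\exp\big(-\|u-c_kv\|^2/(2\omega_k)\big).
\]
Since $c_k^2+\omega_k=1$, their scores are
\begin{equation}\label{eq:posterior}
D_k:=(\nabla_v\log\pi_k)(U_{k-1}\mid U_k)=r_{k-1}+\frac{c_kU_k-U_{k-1}}{\omega_k}.
\end{equation}
Compare this chain with the sampler \eqref{eq:euler} using (F2), and apply (F1) to the initial law and to each transition. We obtain
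\begin{equation}\label{eq:lsi}
\KL\big(q_0\,\|\,Q_s(\cdot\mid x)\big)\le\frac{J_K}2+\sum_{k=1}^K\frac{\delta_k}2\,\EE\Big\|D_k+\frac{U_{k-1}-U_k}{\delta_k}-\frac{U_k}2-s_k(U_k)\Big\|^2 .
\end{equation}
By \eqref{eq:posterior}, the vector inside the norm equals
\begin{equation}\label{eq:split}
(r_{k-1}-r_k)+(\nabla\log q_k-s_k)(U_k)+w_k,
\end{equation}
where
\[
w_k=\Big(\frac1{\omega_k}-\frac1{\delta_k}\Big)(U_k-U_{k-1})-\frac{1-c_k}{2(1+c_k)}\,U_k .
\]
The middle term of \eqref{eq:split} is the score error. We bound the other two.

\emph{Step 2: the first term telescopes.} Suppose that $J_{k-1}<\infty$. Then $D_k$ is integrable, so (F4) applies to $\pi_k(\cdot\mid u)$ for almost every $u$ and gives $\EE[D_k\mid U_k]=0$. Tweedie's formula for one step reads $\nabla\log q_k(U_k)=\EE[(c_kU_{k-1}-U_k)/\omega_k\mid U_k]$. Adding $U_k$ and using \eqref{eq:posterior}, we get
\[
r_k=c_k\,\EE\Big[\frac{U_{k-1}-c_kU_k}{\omega_k}\,\Big|\,U_k\Big]=c_k\,\EE[r_{k-1}\mid U_k].
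\]
Hence $J_k\le c_k^2J_{k-1}<\infty$ and $\EE\langle r_{k-1},r_k\rangle=J_k/c_k\ge J_k$. By induction these hold for every $k$. Since $c_1\cdots c_K=\alpha_{\mathcal T}$, we conclude that
\begin{equation}\label{eq:telescope}
J_K\le\alpha_{\mathcal T}^2J_0,\qquad \sum_{k=1}^K\EE\|r_{k-1}-r_k\|^2\le\sum_{k=1}^K(J_{k-1}-J_k)\le J_0 .
\end{equation}

\emph{Step 3: the linear term is small.} We have $\omega_k\le\epsilon_k\le\delta_k$ and $\epsilon_k\ge b_0h$. Also $1/\omega_k=1+1/(e^{\epsilon_k}-1)\le1+1/\epsilon_k$. Thus
\[
0\le\frac1{\omega_k}-\frac1{\delta_k}\le1+\frac{a_0h^2}{2\epsilon_k\delta_k}\le\kappa-1 .
\]
Next, $\EE\|U_j\|^2\le m_2+d$ for all $j$, and $(1-c_k)^2+\omega_k=2(1-c_k)\le\delta_k$. Therefore both
\[
\EE\|U_k-U_{k-1}\|^2=(1-c_k)^2\,\EE\|U_{k-1}\|^2+\omega_kd
\qquad\text{and}\qquad(1-c_k)^2\,\EE\|U_k\|^2
\]
are at most $\delta_k(m_2+d)$. The triangle inequality in $L^2$ gives
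\begin{equation}\label{eq:linear}
\EE\|w_k\|^2\le\kappa^2\delta_k(m_2+d).
\end{equation}

Insert \eqref{eq:split}, \eqref{eq:telescope} and \eqref{eq:linear} into \eqref{eq:lsi}, and use $\delta_k\le h\bar\beta$. The left side of \eqref{eq:lsi} is then at most
\[
\frac{\alpha_{\mathcal T}^2J_0}2+\frac{3h\bar\beta}2\Big[J_0+\sum_{k=1}^K\EE\|(\nabla\log q_k-s_k)(U_k)\|^2+K\kappa^2h\bar\beta(m_2+d)\Big].
\]
Averaging over $x\sim\bar\mu_M$ turns $J_0$ into $\mathcal I$, $m_2$ into $M_2$, and the sum into $K\mathcal E(s)$. Since $Kh=\mathcal T$, this is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\mathcal D_N$ and apply Proposition~\ref{prop:sampler} to $\hat s$. Lemma~\ref{lem:fisher} and the inequality $\bar\beta\le(a_0+b_0)(\mathcal T+1)$ give \eqref{eq:one-step}.

The true and generated paths are Markov chains started from $\mu_0$. Their transition laws from $x$ are $P_\Delta(x,\cdot)$ and $Q_{\hat s}(\cdot\mid x)$, both shifted by $x$, and a common shift does not change the divergence. By (F2),
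\[
\KL\big(P_{0:M}\,\|\,\widehat P^N_{0:M}\big)=\sum_{m=0}^{M-1}\int\KL\big(P_\Delta(x,\cdot)\,\|\,Q_{\hat s}(\cdot\mid x)\big)\,\mu_m(\d x),
\]
which is $M$ times the left side of \eqref{eq:one-step}. Taking the expectation over $\mathcal D_N$ and applying Theorem~\ref{thm:score} gives \eqref{eq:path}.
\end{proof}

\end{document}
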